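# Non-clairvoyant Scheduling with Hidden Partial Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact sizes for a random fraction $w$ of the jobs lower the competitive ratio of non-clairvoyant scheduling from $2$ to at most $2-w$ (Benomar and Perchet, 2024). This guarantee assumes that the scheduler knows which jobs are covered. We ask how much of it survives when the other jobs carry arbitrary predictions and the exact ones are not marked. We prove that no algorithm keeps the ratio $2-w$, for any $w\in(0,1)$. The optimal ratio becomes $2-\Theta(w^2)$, and it equals $1+3\big(\frac{1-w}{2}\big)^{2/3}+O(1-w)$ as $w\to1$. When the wrong predictions are overestimates and the range of the sizes grows slowly with the number of jobs, we determine the limiting optimal ratio exactly for every $w$.

## 1 Introduction

On a single machine, the sum of the completion times is minimized by running the shortest job first. A *non-clairvoyant* scheduler cannot apply this rule, because it discovers a size only when the job ends. Its best competitive ratio is $2$, attained by round-robin (Motwani et al., 1994).

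Learning-augmented algorithms use predicted sizes to go below this barrier (Purohit et al., 2018). Since good predictions rarely exist for all jobs, Benomar and Perchet (2024) proposed a model in which they cover a uniformly random set $I$ of $B$ jobs out of $n$. With exact predictions on $I$, their algorithms are $(2-B/n)$-competitive.

These algorithms treat $I$ and its complement differently, so they need to know $I$. A predictor, however, usually returns a number for every job, including the jobs it knows nothing about. The scheduler then holds the same $B$ exact values, mixed with $n-B$ unreliable ones. In the language of coding theory, erasures have become errors. We determine how far the guarantees for partial predictions extend to this setting.

### 1.1 Contributions

Let $B=\lceil wn\rceil$ and $\varepsilon=1-w$. Denote by $\mathsf{CR}^*(w)$ the best competitive ratio of a randomized algorithm when $I$ is hidden.

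We first prove a generic lower bound and apply it to two constructions. The first shows that $\mathsf{CR}^*(w)\ge L(w)>2-w$ for all $w\in(0,1)$, where

$$L(w)=\min_{M>0}\Phi(w,M),\qquad \Phi(w,M)=(w+\varepsilon M)\Big(w+\frac{w}{M^2}+\frac{2\varepsilon}{M}\Big).$$

The second shows that the gain over round-robin is at most quadratic in $w$.

We then give two algorithms whose guarantees hold for every $n$ and all job sizes. Together with the lower bounds, they yield

$$2-8w^2\le \mathsf{CR}^*(w)\le 2-\frac{w^2}{400},\qquad \mathsf{CR}^*(w)=1+3\Big(\frac\varepsilon2\Big)^{2/3}+O(\varepsilon).$$

Finally, we show that $L(w)$ is the exact answer for every $w$ when predictions never underestimate. This last result concerns the limit $n\to\infty$, with sizes in a range $[1,\Lambda_n]$ such that $\Lambda_n\to\infty$ and $\Lambda_n\le n^{1/4}$.

| Setting | $w\to0$ | $w=\frac12$ | $w\to1$ |
|---|---|---|---|
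| $I$ known (Benomar and Perchet, 2024) | $2-\Theta(w)$ | $\le 3/2$ | $1+\Theta(\varepsilon)$ |
| $I$ hidden, overestimates (in the limit above) | $2-(4-2\sqrt3)w+O(w^2)$ | $27/16$ | $1+3(\varepsilon/2)^{2/3}+O(\varepsilon)$ |
| $I$ hidden, arbitrary errors | $2-\Theta(w^2)$ | $\ge 27/16$ | $1+3(\varepsilon/2)^{2/3}+O(\varepsilon)$ |

Hiding $I$ thus changes the exponent at both ends, for different reasons. Overestimates alone account for the leading loss near $w=1$, whereas the quadratic behavior near $w=0$ requires underestimates.

### 1.2 Related work

The closest work is that of Benomar and Perchet (2024), which follows their study of size queries (Benomar and Perchet, 2023). With $I$ known, they place the optimal ratio between $2-w-(3-2\sqrt2)w(1-w)$ and $2-w$. Their hard instances use exponential sizes and Pareto sizes of shape close to $1/2$. We start from the same two distributions, and our task is to design the wrong predictions.

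Predictions that are right with a given probability and otherwise arbitrary were introduced by Gupta et al. (2022) for caching and covering problems. We know of no earlier ratio below $2$ for our problem under this assumption. Error-dependent bounds (Purohit et al., 2018; Im et al., 2021; Lindermayr and Megow, 2022; Benomar and Perchet, 2024) do not give one, since the error is unbounded here. Consistency-robustness tradeoffs, now known exactly for deterministic algorithms (Benomar and Perchet, 2026; see also Li et al., 2026), promise only the robustness, which is at least $2$, once a prediction is wrong.

Other random information models include progress bars (Benomar et al., 2025), signals emitted during execution (Cosson et al., 2026), and classifiers with a known confusion matrix (Dugois et al., 2026).

Several of our tools are borrowed. The one-job stopping problem of Section 2 is the retirement formulation of the Gittins index (Whittle, 1980). Geometric rounds with a random offset and a random order were used by Jäger et al. (2023). Algorithm 2 alternates between the predicted job and a common level, and is analyzed layer by layer. Both ideas appear in Benomar and Perchet (2026), with a different switching rule and goal. Planning a schedule from a small sample appears in Im et al. (2021) and, together with fluid completion curves, in Rozhoň (2026).

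### 1.3 Problem and notations

Jobs $i\in[n]$ of sizes $x_i>0$ are available at time $0$ on one machine, and preemption is free. After $x$ is fixed, a uniformly random set $I\subset[n]$ of size $B$ is drawn. An adversary who sees $x$ and $I$, but not the algorithm's random bits, chooses predictions $y=y(I)\in(0,\infty)^n$ with $y_i=x_i$ for $i\in I$. The algorithm receives $y$ and $w$, and then observes only completions.

Write $\mathsf A(x,y)$ for the sum of the completion times under algorithm $\mathsf A$. For $w\in(0,1)$, define

$$\mathsf R_{n,B}(\mathsf A)=\sup_{x,\,y(\cdot)}\frac{\mathbb E[\mathsf A(x,y(I))]}{\mathsf{OPT}(x)},\qquad \mathsf{CR}^*(w)=\inf_{\mathsf A}\,\sup_{n}\,\mathsf R_{n,\lceil wn\rceil}(\mathsf A).$$

Let $S_i(t)$ be the processing received by job $i$ up to time $t$, and $C_i$ its completion time. The mutual delay of two jobs is $P_{ij}=S_i(C_j)+S_j(C_i)$. Without idle time,

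$$\mathsf A(x,y)=\sum_i x_i+\sum_{i<j}P_{ij}.\tag{1}$$

When analyzing algorithms, we number the jobs so that $x_1\ge\dots\ge x_n$. With $N(t)=|\{i:x_i>t\}|$,

$$\mathsf{OPT}(x)=\sum_ix_i+\sum_{i<j}\min(x_i,x_j)=\sum_j jx_j=\int_0^\infty\frac{N(t)(N(t)+1)}2\,dt.\tag{2}$$

## 2 Lower Bounds

Consider a single job of size $x$. We run it for at most $z$ units of time and pay a penalty $r$ if it does not finish. The cost is

$$\varphi_r(x,z)=\min(x,z)+r\,\mathbf 1_{x>z}.$$

The following theorem turns any distribution that is hard for this game into a lower bound for scheduling.

**Theorem 2.1.** *Let $X,Y$ be positive random variables with $\mathbb E[X]<\infty$ and $\Pr(Y=X\mid X)\ge v$ almost surely. Let $X'$ be an independent copy of $X$, and set*

$$V(r)=\inf_{z(\cdot)}\mathbb E[\varphi_r(X,z(Y))],\qquad J=\int_0^\infty\sup_{r>0}\frac{(V(r)-\theta)^+}{r}\,d\theta,$$

*where $z$ ranges over non-negative measurable functions. Then, for all $w<v$,*

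$$\mathsf{CR}^*(w)\ \ge\ \liminf_{n\to\infty}\,\inf_{\mathsf A}\,\mathsf R_{n,\lceil wn\rceil}(\mathsf A)\ \ge\ \frac{2J}{\mathbb E[\min(X,X')]}.$$

We first take $X$ to be a truncated Pareto variable of shape $1/2$, and we inflate the wrong predictions by an independent power-law factor. A large prediction may then belong to a small job of any scale. The scheduler must invest some processing in that job to find out, or risk making a small job wait.

**Corollary 2.2.** *For all $w\in(0,1)$, it holds that $\mathsf{CR}^*(w)\ge L(w)$. Moreover,*

$$L(w)\ge 2-w+(2\sqrt3-3)\,w(1-w)\qquad\text{and}\qquad L(w)\ge w^2\big(1+3(\varepsilon/2)^{2/3}\big).$$

For small $w$, this still allows a gain linear in $w$. To exclude it, draw the prediction first, and then an independent exponential size. If the size falls in a window of probability about $w$ just below the prediction, round it up to the prediction. This creates enough exact predictions and never makes the one-job game cheaper. It typically moves a fraction $w$ of the sizes by $O(w)$, so the optimum grows by only $O(w^2)$.

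**Corollary 2.3.** *For all $w\in(0,1)$, it holds that $\mathsf{CR}^*(w)\ge 2-8w^2$.*

## 3 Arbitrary Errors

### 3.1 Few Exact Predictions

When most predictions are wrong, the algorithm must stay close to round-robin. Algorithm 1 processes the jobs in short geometric rounds and uses the predictions only to order the jobs within a round.

> **Algorithm 1: Flagged-First Rounds ($\mathsf{FFR}$)**
>
> Set $\delta=w/8$, draw $u$ uniformly in $[0,1)$, and let $t_c=e^{\delta(c+u)}$ for $c\in\mathbb Z$. In round $c$:
>
> 1. Flag the unfinished jobs with $y_i\in(t_{c-1},t_c]$.
> 2. Put all unfinished jobs in a uniformly random order.
> 3. If at most a fraction $2w/3$ of them are flagged, move the flagged jobs to the front, keeping the order within each group.
> 4. Run each job in turn until it finishes or has received $t_c$ in total.

Round $c$ starts at time $\sum_i\min(x_i,t_{c-1})$, so the schedule is well defined although the rounds accumulate at time $0$. If a positive lower bound on the sizes is known, the rounds below it can be merged.

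**Theorem 3.1.** *For all $w\in(0,1)$, all $n$ and all $B\ge wn$, it holds that $\mathsf R_{n,B}(\mathsf{FFR})\le 2-w^2/400$.*

Among the jobs that finish in a round, a fraction of about $w$ or more is flagged. Serving flagged jobs first therefore pays off when flags are rarer than that overall. The adversary can disable a round by flooding it with flags, but each job is flagged at most once, so few rounds can be flooded. Concentrating the completions in those rounds does not help the adversary either. When many jobs finish in the same round, serving them one at a time already beats round-robin.

### 3.2 Few Wrong Predictions

When $\varepsilon$ is small, the algorithm should mostly follow the predicted order. The main danger comes from small jobs with huge predictions. Algorithm 2 removes them by maintaining a *level* $\ell$ such that every unfinished job has received at least $\ell$. The quantity $N(\ell)$ is then observable: it counts the unfinished jobs and the finished jobs larger than $\ell$.

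> **Algorithm 2: Try and Sweep ($\mathsf{TS}$), with parameter $\mu$**
>
> Set $\ell=0$. While the number $a$ of unfinished jobs is positive:
>
> - *Trial.* If $N(\ell)\le\mu(a-\frac12)$ and some unfinished job is untried, select such a job $j$ with the smallest prediction, breaking ties by a fixed order. Run it until it finishes or has received at least $y_j$ in total, and declare it tried.
> - *Sweep.* Otherwise, raise $\ell$ until $N(\ell)$ decreases, running round-robin on the unfinished jobs that have received exactly $\ell$. While there is no such job, $\ell$ rises without using time.

Each iteration tries a new job or decreases $N(\ell)$, so there are at most $2n$ iterations.

**Theorem 3.2.** *Let $0<\varepsilon\le 1/32$ and $\mu=(2/\varepsilon)^{1/3}$. For all $n$ and all $B\ge wn$,*

$$\mathsf R_{n,B}(\mathsf{TS})\le 1+3(\varepsilon/2)^{2/3}+6\varepsilon.$$

The sweeps waste a fraction of about $\mu^{-2}$ of the optimum. In exchange, wrongly predicted jobs make up a fraction of at most about $\varepsilon\mu$ of the waiting jobs. Balancing these terms gives the constant of Corollary 2.2. Since $\mathsf{TS}$ is deterministic, randomization does not improve the leading term.

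## 4 Overestimated Job Sizes

Some estimates are upper bounds by design, such as the time limits that users declare to a batch system. Let $\mathsf R^+_{n,B,\Lambda}(\mathsf A)$ be the ratio restricted to sizes in $[1,\Lambda]$ and predictions with $y_i\ge x_i$, where $\Lambda$ is known to the algorithm.

Suppose that every job is run up to a level $t$, and that the jobs with $y_i\le t+r$ are run to completion. In the game of Section 2, a job with an exact prediction then costs $\min(x_i,t+r)$. Any other job costs at most $\varphi_r(x_i,t)$. This suggests choosing $t$ to minimize

$$\Psi(t,r)=\frac1n\sum_{i=1}^n\big[w\min(x_i,t+r)+\varepsilon\,\varphi_r(x_i,t)\big].$$

> **Algorithm 3: Sample and Plan ($\mathsf{SP}$)**
>
> 1. Replace each $y_i$ by $\min(y_i,\Lambda)$. Complete a uniformly random set of $m=\lceil n^{2/3}\rceil$ jobs. Define $\hat\Psi$ like $\Psi$, averaging over this sample.
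> 2. For $k=1,\dots,\lceil n\Lambda\rceil$, let $r_k=k/n$ and let $t_k$ be the smallest minimizer of $\hat\Psi(\cdot,r_k)$ on $[0,\infty)$. Visit the unfinished jobs in a uniformly random order. Complete job $i$ if $y_i\le t_k+r_k$. Otherwise, run it until it finishes or has received $t_k$ in total.

**Theorem 4.1.** *For every fixed $w\in(0,1)$ and $B=\lceil wn\rceil$,*

$$\mathsf R^+_{n,B,\Lambda}(\mathsf{SP})\le L(w)+O\big(\Lambda n^{-1/3}\sqrt{\ln n}\big).$$

*Moreover, if $\Lambda_n\to\infty$ and $\Lambda_n\le n^{1/4}$, then $\inf_{\mathsf A}\mathsf R^+_{n,B,\Lambda_n}(\mathsf A)\to L(w)$.*

In particular, the construction of Corollary 2.2 is optimal among those that use only overestimates, in this regime.

## 5 Conclusion and Future Work

The ratio $2-w$ relies on knowing where the exact predictions are. Without this knowledge, any constant fraction of exact predictions still beats round-robin. However, the gain is only of order $w^2$, and corrupting a fraction $\varepsilon$ of the predictions costs order $\varepsilon^{2/3}$.

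### 5.1 Open Questions

**The full curve.** We have not determined $\mathsf{CR}^*(w)$ for intermediate $w$, and our constants in front of $w^2$ are far apart. Corollary 2.3 shows that $\mathsf{CR}^*(w)>L(w)$ for small $w$. Do the two coincide above some threshold?

**Unbounded sizes.** Theorem 4.1 learns the size distribution from a sample. Can $L(w)$ be attained under overestimates for every $n$, with no bound on the sizes?

## A Lower bounds

### A.1 Proof of Theorem 2.1

Let $(x_i,y_i)_{i\in[n]}$ be independent copies of $(X,Y)$. Removing unused capacity delays no job, so we may assume that $\mathsf A$ never idles. Then $\mathsf A(x,y)\le n\sum_ix_i$.

**Cost of the algorithm.** Fix a time $t$, a job $i$, the random bits of $\mathsf A$, and the pairs $(x_j,y_j)_{j\ne i}$. Let $z(y_i)$ be the processing that $i$ would receive by time $t$ if its size exceeded $t$. The true run agrees with this run until $i$ finishes. Hence $S_i(t)=\min(x_i,z(y_i))$, and $C_i>t$ if and only if $x_i>z(y_i)$.

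By independence, $\mathbb E[S_i(t)]+r\Pr(C_i>t)\ge V(r)$ for every $r>0$. Since $\sum_iS_i(t)\le t$,

$$\sum_i\Pr(C_i>t)\ge\sup_{r>0}\frac{(nV(r)-t)^+}{r}.$$

Integrating over $t=n\theta$ gives $\mathbb E[\mathsf A(x,y)]\ge n^2J$.

**Reduction to a uniform set.** Mark each job with $y_i=x_i$ independently with probability $v/\Pr(Y=X\mid X=x_i)$. The marks are independent Bernoulli variables of parameter $v$, and they are independent of $x$.

Let $\mathcal E$ be the event that at least $B=\lceil wn\rceil$ jobs are marked. Since $v>w$, we have $\Pr(\mathcal E)\to1$. On $\mathcal E$, choose $I$ uniformly among the sets of $B$ marked jobs. Given $x$ and $\mathcal E$, the set $I$ is uniform and $y$ agrees with $x$ on $I$. Thus $y$ is a mixture of admissible adversaries, and

$$n^2J\le\mathbb E[\mathsf A(x,y)]\le\mathsf R_{n,B}(\mathsf A)\,\mathbb E[\mathsf{OPT}(x)]+n^2\,\mathbb E[X]\Pr(\mathcal E^c).$$

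By (2), $\mathbb E[\mathsf{OPT}(x)]=n\mathbb E[X]+\binom n2\mathbb E[\min(X,X')]$. The error terms do not depend on $\mathsf A$, so the theorem follows. ∎

If $1\le X\le\Lambda$ and $Y\ge X$, the same proof bounds $\mathsf R^+_{n,B,\Lambda'}$ for every $\Lambda'\ge\Lambda$.

### A.2 Proof of Corollary 2.2

**Construction.** Fix $v\in(w,1)$. By continuity, there is $b\in(0,\frac12)$ such that

$$\frac{1-v}{v}=\frac{2b}{1-2b}\sqrt{s_0},\qquad\text{where } s_0=\frac b{1+b}.\tag{3}$$

Let $\xi$ have an atom of mass $v$ at $1$, and density $vb\,s_0^b\,s^{-b-1/2}$ on $(0,s_0)$. By (3), the total mass is $1$. Let $X_\infty\ge1$ be independent of $\xi$, with $\Pr(X_\infty>t)=t^{-1/2}$. Set

$$X=\min(X_\infty,\Lambda),\qquad Y=X/\xi.$$

Then $Y\ge X$, $\Pr(Y=X\mid X)=v$, and $\mathbb E[\min(X,X')]=1+\ln\Lambda$.

**The game for one prediction.** Let $T(t)=\mathbb E[\xi^{-1/2}\mathbf 1_{\xi>t}]$. It equals $v(s_0/t)^b$ on $(0,s_0]$, equals $v$ on $[s_0,1)$, and vanishes from $1$ on. We claim that, for all $r>0$ and $z\ge0$,

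$$\mathbb E[\xi^{-1/2}\varphi_r(\xi,z)]=\int_0^zT+rT(z)\ \ge\ g(r):=\frac v{1-b^2}\min\big\{1,((1+b)r)^{1-b}\big\}.$$

For $z\le s_0$, the middle expression is $v(s_0/z)^b\big(\frac z{1-b}+r\big)$. Over all $z>0$, this formula is minimal at $z=br$, where it equals $\frac v{1-b^2}((1+b)r)^{1-b}$. On $[s_0,1)$, the middle expression increases with $z$. For $z\ge1$, it equals $v/(1-b^2)$. This proves the claim.

**Integration over all scales.** For any function $z(\cdot)$, the substitution $x=\xi y$ and the homogeneity of $\varphi$ give

$$\int_0^\infty\mathbb E\big[\varphi_r(x,z(x/\xi))\big]\frac{dx}{2x^{3/2}}=\int_0^\infty\mathbb E\big[\xi^{-1/2}\varphi_r(\xi y,z(y))\big]\frac{dy}{2y^{3/2}}\ge\int_0^\infty \frac{g(r/y)}{2\sqrt y}\,dy.\tag{4}$$

Splitting at $y=(1+b)r$, the last integral equals

$$\frac{v\sqrt{(1+b)r}}{1-b^2}\Big(1+\frac1{1-2b}\Big)=2\kappa\sqrt r,\qquad\text{where }\kappa=\frac{v}{(1-2b)\sqrt{1+b}}.$$

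**Truncation.** Let $K$ be large, $\Lambda>K^4$, and $r\in[K,\Lambda/K^3]$. Given $z(\cdot)$, apply (4) to $\tilde z=\min(\max(z,1),Kr)$. Note that $\varphi_r(x,\tilde z)\le\varphi_r(x,z)+1+r\mathbf 1_{x>Kr}$. The left side of (4) splits into three parts:

- The range $x\le1$ contributes $1$.
- The range $1<x<\Lambda$ contributes at most $\mathbb E[\varphi_r(X,z(Y))]+1+\sqrt{r/K}$.
- The range $x\ge\Lambda$ contributes at most $2Kr/\sqrt\Lambda\le2\sqrt{r/K}$.

Since $1\le\sqrt{r/K}$, we obtain $V(r)\ge2\kappa'\sqrt r$, with $\kappa'=\kappa-\frac5{2\sqrt K}>0$. At $\theta=\kappa'\sqrt r$, the integrand of $J$ is therefore at least $\kappa'^2/\theta$. Hence

$$\frac{2J}{\mathbb E[\min(X,X')]}\ge\kappa'^2\,\frac{\ln(\Lambda/K^4)}{1+\ln\Lambda}.$$

Letting $\Lambda\to\infty$ and then $K\to\infty$, Theorem 2.1 gives $\mathsf{CR}^*(w)\ge\kappa^2$.

**Identification of the constant.** Take $M=s_0^{-1/2}$. By (3), $(1-v)M=\frac{2bv}{1-2b}$, and so

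$$\Phi(v,M)=\frac v{1-2b}\cdot\frac v{(1+b)(1-2b)}=\kappa^2.$$

Thus $\mathsf{CR}^*(w)\ge L(v)$. The expansion

$$\Phi(w,M)=w^2+2\varepsilon^2+\frac{w^2}{M^2}+w\varepsilon\Big(M+\frac3M\Big)$$

has positive terms, so $\Phi(v,M)/\Phi(w,M)\to1$ uniformly in $M$ as $v\downarrow w$. This proves $\mathsf{CR}^*(w)\ge L(w)$.

The same expansion gives both estimates of $L(w)$. For the first, use $M+3/M\ge2\sqrt3$ and $w^2+2\varepsilon^2+3w\varepsilon=2-w$. For the second, use $\Phi(w,M)\ge w^2(1+M^{-2}+\varepsilon M)$, whose right side is minimal at $M=(2/\varepsilon)^{1/3}$. ∎

### A.3 Proof of Corollary 2.3

For $w\ge1/9$, Corollary 2.2 gives $\mathsf{CR}^*(w)\ge2-w(0.54+0.46w)\ge2-8w^2$. Assume now that $w<1/9$.

Fix $q\in(\frac w{1-w},1)$ and let $G$ be uniform on $(0,1)$. Given $G$, let $U=G$ with probability $q$. Otherwise, let $U$ be uniform on $(0,1)\setminus(G,G+q)$. Set $X=-\ln U$ and $Y=-\ln G$.

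**Law of the size.** The event $U=G$ contributes density $q$ to the law of $U$. Given $G$, the other event contributes a density that is at most $1$ and vanishes on $(G,G+q)$. After averaging over $G$, its contribution at a point $u$ is at most $1-\min(u,q)$.

It follows that $\Pr(Y=X\mid X)\ge q/(1+q)>w$, and that $U$ has density at most $1+(q-u)^+$. Therefore $\Pr(X>t)\le e^{-t}+\min(q^2/2,\,qe^{-t})$. In particular, $\mathbb E[X]<\infty$ and

$$\mathbb E[\min(X,X')]=\int_0^\infty\Pr(X>t)^2\,dt\le\frac12+q^2+\frac{q^3}2.$$

**Value of the game.** A standard exponential variable $E$ satisfies $\mathbb E[\varphi_1(E,z)]=1$ for every $z\ge0$. Condition on $G$.

If $G\le1-q$, the law of $U$ is obtained from the uniform law by moving the mass of $(G,G+q)$ down to $G$. So $X$ stochastically dominates $E$. Since $\varphi_1$ is non-decreasing in $x$, every $z$ costs at least $1$.

If $G>1-q$, then $X=Y$ with probability $q$, and otherwise $X$ has the law of $Y+E$. A choice $z<Y$ costs at least $1$. A choice $z\ge Y$ costs $Y+1-q$, which is at least $1-(G-(1-q))$ because $Y\ge1-G$.

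Averaging over $G$ gives $V(1)\ge1-q^2/2$. Using only $r=1$, we have $J\ge V(1)^2/2$. Theorem 2.1 yields

$$\mathsf{CR}^*(w)\ge\frac{2(1-q^2)}{1+2q^2+q^3}\ge2-6q^2-2q^3.$$

Let $q\downarrow\frac w{1-w}$, which is at most $\frac{9w}8\le\frac18$. The loss is then at most $\frac{25}4\cdot\frac{81}{64}w^2<8w^2$. ∎

## B Arbitrary errors

### B.1 Proof of Theorem 3.1

Fix $I$, $y$ and the offset $u$. For round $c$, we use the following notation:

- $h_c=t_c-t_{c-1}$ and $\bar t_c=(t_{c-1}+t_c)/2$;
- $N_c$ is the number of jobs unfinished at its start, and $m_c$ the number of flagged jobs;
- $F_c=\{j:t_{c-1}<x_j\le t_c\}$ is the set of jobs finishing in it, and $f_c=|F_c|$;
- $k_c$ is the number of flagged jobs in $F_c$.

Note that $k_c\ge k_c':=|F_c\cap I|$. Let $c(j)$ be the round in which $j$ finishes. Call round $c$ *active* if $m_c\le\frac23wN_c$. None of these depends on the random orders.

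**One round.** Let $\chi_i=1$ if round $c$ is active and $i$ is flagged in it, and $\chi_i=0$ otherwise. Take $j\in F_c$ and $i<j$. Job $i$ precedes $j$ in this round with probability $(1+\chi_i-\chi_j)/2$.

If $j$ comes first, then $P_{ij}=x_j+t_{c-1}$. If $i$ comes first, then $P_{ij}=x_j+t_c$ when $i\notin F_c$, and $P_{ij}=x_i+t_{c-1}$ when $i\in F_c$. Averaging over the order,

$$\mathbb E[P_{ij}]-x_j-\bar t_c=\begin{cases}\frac12h_c(\chi_i-\chi_j)& \text{if } i\notin F_c,\\[2pt] \frac12(x_i-x_j)(1+\chi_i-\chi_j)-\frac12h_c&\text{if } i\in F_c.\end{cases}$$

Let $\Delta_c$ be the sum of these terms over $j\in F_c$ and $i<j$. We drop the index $c$ for a moment.

Each point of $(t_{c-1},t_c]$ separates at most $f^2/4$ pairs of $F$, so $\sum(x_i-x_j)\le hf^2/4$ over the pairs inside $F$. In an active round, these pairs also satisfy

$$\sum(x_i-x_j)(\chi_i-\chi_j)\le hk(f-k)\le hf^2/4,$$

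and the pairs with $i\notin F$ contribute $\frac h2\big[(m-k)f-k(N-f)\big]=\frac h2(mf-kN)$. Thus

$$\frac{\Delta}{h}\le\frac f4+\begin{cases}\frac12(mf-kN)&\text{if the round is active},\\ -f^2/8&\text{otherwise.}\end{cases}$$

In an active round, $m\le\frac23wN$ gives

$$\tfrac12(mf-kN)\le-\tfrac w{12}fN+\tfrac N2\big(\tfrac56wf-k'\big).$$

In any other round, $(f-wN/3)^2\ge0$ and $wN<\frac32m$ give

$$-\tfrac{f^2}8\le-\tfrac w{12}fN+\tfrac{w^2N^2}{72}\le-\tfrac w{12}fN+\tfrac w{48}mN.$$

In both cases,

$$\Delta_c\le h_c\Big[\frac{f_c}4-\frac w{12}f_cN_c+\frac w{48}m_cN_c+\frac{N_c}2\Big(\frac56wf_c-k'_c\Big)^+\Big].\tag{5}$$

**Sum over the rounds.** Let $H=\sum_jj\,h_{c(j)}$. Since $N_{c(j)}\ge j$, we have $\sum_ch_cf_cN_c\ge H$. Each job is flagged in at most one round and $h_c$ increases with $c$, so

$$\sum_ch_cm_cN_c\le\sum_{i,j\in[n]}\min(h_{c(i)},h_{c(j)})\le2H.$$

The two middle terms of (5) therefore sum to at most $-wH/24$, whatever the predictions.

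The last term of (5) does not involve $y$, and it vanishes if $f_c=0$. Otherwise, given $u$, the variable $k'_c$ is hypergeometric, with mean $\nu\ge wf_c$ and variance at most $\nu$. Since $(s-d)^+\le s^2/(4d)$ for $d>0$,

$$\mathbb E\Big(\frac56wf_c-k'_c\Big)^+\le\mathbb E\Big(\nu-k'_c-\frac\nu6\Big)^+\le\frac32.$$

Moreover, $\sum_ch_cN_c=\sum_jt_{c(j)}\le e^\delta\sum_jx_j$ and $\sum_ch_cf_c\le(e^\delta-1)\sum_jx_j$. By (1),

$$\mathbb E[\mathsf{FFR}\mid u]\le\Big(\frac34+e^\delta\Big)\sum_jx_j+\sum_j(j-1)\big(x_j+\bar t_{c(j)}\big)-\frac w{24}H.$$

**Average over the offset.** The variable $\ln(t_{c(j)}/x_j)$ is uniform on $[0,\delta)$. For $\delta\le1/8$, this gives

$$\mathbb E[\bar t_{c(j)}]=\frac{\sinh\delta}\delta\,x_j\le(1+0.17\delta^2)x_j,\qquad\mathbb E[h_{c(j)}]=\frac{2(\cosh\delta-1)}\delta\,x_j\ge\delta x_j.$$

Using $\frac34+e^\delta<2$, $w=8\delta$ and (2), we conclude that

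$$\mathbb E[\mathsf{FFR}]\le\Big(2+0.17\delta^2-\frac{\delta^2}3\Big)\mathsf{OPT}\le(2-0.16\delta^2)\,\mathsf{OPT}=\Big(2-\frac{w^2}{400}\Big)\mathsf{OPT}.\qquad∎$$

### B.2 Proof of Theorem 3.2

For real $s\ge0$ and integer $k\ge1$, define

$$Z(s)=|\{i\in[n]\setminus I:i\le s\}|,\qquad\Gamma(k)=\max\big\{a\in\mathbb Z_{\ge1}:\ a\le k+Z\big(\mu(a-\tfrac12)\big)\big\}.$$

Note that $\Gamma(k)\ge k$. Let $p=\varepsilon\mu<1$ and $\hat p=p/(1-p)^2$.

The next lemma uses the backward conditioning familiar from false discovery rates (Storey et al., 2004), and a sum familiar from linear probing (Knuth, 1973).

**Lemma B.1.** *For all $k\ge1$,*

$$\mathbb E[\Gamma(k)]\le k+\hat p\,(k+\tfrac12),\qquad \mathbb E\big[Z(k)(\Gamma(k)-1)\big]\le\varepsilon k\big(k+\hat p\,(k+\tfrac32)\big).$$

*Proof.* Let $g=\Gamma(k)-k$ and $s_\gamma=k+\gamma-\frac12$. Write $(\gamma)_r=\gamma(\gamma-1)\cdots(\gamma-r+1)$. By maximality, $g\le Z(\mu s_g)\le Z(\mu s_{g+1})<g+1$, so $Z(\mu s_g)=g$.

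The event $\{g=\gamma\}$ depends only on the values $Z(\mu s_{\gamma'})$ with $\gamma'\ge\gamma$. It is therefore invariant under permutations of the first $m=\min(n,\lfloor\mu s_\gamma\rfloor)$ jobs. Given this event, $[m]\setminus I$ is a uniform subset of $[m]$ of size $\gamma$. For $1\le r\le\gamma$, it follows that

$$\Pr\big([r]\cap I=\emptyset\mid g=\gamma\big)=\frac{(\gamma)_r}{(m)_r}\ge\frac{(\gamma)_r}{(\mu s_\gamma)^r}.$$

Since $\Pr([r]\cap I=\emptyset)\le\varepsilon^r$, we obtain $\mathbb E[(g)_r/s_g^r]\le p^r$ for all $r\ge1$. By telescoping,

$$g=\sum_{r\ge1}\Big(\frac{(g)_r}{s_g^{r-1}}-\frac{(g)_{r+1}}{s_g^{r}}\Big)=\sum_{r\ge1}\big(k+r-\tfrac12\big)\frac{(g)_r}{s_g^r}.$$

The first claim follows from $k+r-\frac12\le r(k+\frac12)$ and $\sum_rrp^r=\hat p$.

For the second claim, fix a job $i\le k$. It lies outside $I$ with probability at most $\varepsilon$. Given $i\notin I$, we can couple $I$ with an unconditioned copy $I'$ so that $[n]\setminus I\subset\{i\}\cup([n]\setminus I')$. Then $Z\le Z'+1$, and hence $\Gamma(k)\le\Gamma'(k+1)$. Apply the first claim to $\Gamma'(k+1)$ and sum over $i$. ∎

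*Proof of the theorem.* Number jobs of equal size in the reverse of the tie-breaking order. A job *fails* if it is unfinished after its trial. This requires $y_i<x_i$, so unfinished jobs of $I$ are always untried.

At the start of a trial, every unfinished job has index at most $N(\ell)\le\mu(a-\frac12)$. Consequently,

$$\text{if at most $k$ jobs of $I$ are unfinished when a trial starts, then } a\le\Gamma(k).\tag{6}$$

List the jobs by completion time, with simultaneous completions in decreasing order of index. Let $a_j-1$ be the number of jobs listed after $j$, and let $\ell_j$ be the level when $j$ finishes. For a failed job $i$, let $a'_i$ be the number of unfinished jobs at its trial.

When $j$ finishes, a job $i$ listed after it has received $\ell_j$, or $\max(\ell_j,y_i)$ if it has already failed. Since $C_j=\sum_iS_i(C_j)$,

$$\mathsf{TS}\le\sum_ja_jx_j+\sum_j(a_j-1)\ell_j+\sum_{i\text{ failed}}(a'_i-1)y_i=\int_0^\infty(\sigma_1+\sigma_2+\sigma_3)(t)\,dt.$$

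Here $\sigma_1,\sigma_2,\sigma_3$ are the three sums with $x_j,\ell_j,y_i$ replaced by the indicators that they exceed $t$. They vanish when $N(t)=0$. Fix $t$ with $N=N(t)\ge1$.

**First sum.** If $j$ finishes in a sweep, all jobs listed after it have a smaller index, so $a_j\le j$. If $j$ finishes in its trial, then $y_j\ge x_j$. The selection rule then forces every unfinished job of $I$ to have index at most $j$, and (6) gives $a_j\le\Gamma(j)$. Thus $\sigma_1\le\sum_{j\le N}\Gamma(j)$.

**Second sum.** We have $\sigma_2=\binom\alpha2$, where $\alpha$ is the number of jobs with $\ell_j>t$. If $\alpha>0$, consider the sweep that takes the level above $t$. It starts with $a=\alpha$ and $N(\ell)=N$. Either all $\alpha$ jobs have failed, so that $\alpha\le Z(N)$, or $N>\mu(\alpha-\frac12)$. Since $\binom\alpha2\le\frac12(\alpha-\frac12)^2\,\mathbf 1_{\alpha\ge2}$,

$$\sigma_2\le\binom{Z(N)}2+\frac{N^2}{2\mu^2}\,\mathbf 1_{N>3\mu/2}.$$

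**Third sum.** A failed job $i$ with $y_i>t$ belongs to $[N]\setminus I$. At its trial, every unfinished job of $I$ has size at least $y_i>t$, so there are at most $N$ of them. By (6), $\sigma_3\le Z(N)(\Gamma(N)-1)$.

**Conclusion.** Our parameters satisfy $\mu\ge4$, $p=2/\mu^2\le\frac18$ and $p^2\le\varepsilon/2$. Hence

$$\hat p\le p+\tfrac52p^2\le p+\tfrac54\varepsilon\qquad\text{and}\qquad\hat p\le\tfrac43p\le\tfrac16.$$

Lemma B.1 and $\mathbb E\binom{Z(N)}2\le\varepsilon^2\binom N2$ give

$$\begin{aligned}\frac{\mathbb E[\sigma_1+\sigma_2+\sigma_3]}{N(N+1)/2}&\le1+\hat p\,\frac{N+2}{N+1}+\frac p2\,\mathbf 1_{N>3\mu/2}+\varepsilon^2+2\varepsilon(1+\hat p)\\&\le1+\frac32\hat p+\frac{2\hat p}{3\mu}+\varepsilon^2+\frac73\varepsilon\ \le\ 1+\frac32p+6\varepsilon.\end{aligned}$$

The second inequality treats the cases $N\le3\mu/2$ and $N>3\mu/2$ separately. Finally, $\frac32p=3(\varepsilon/2)^{2/3}$, and integrating over $t$ with (2) proves the theorem. ∎

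## C Overestimated job sizes

### C.1 Proof of Theorem 4.1

The instances of Appendix A.2 have bounded sizes of at least $1$ and use only overestimates. By the observation closing Appendix A.1, the lower limit of $\inf_{\mathsf A}\mathsf R^+_{n,B,\Lambda_n}(\mathsf A)$ is at least $L(w)$ whenever $\Lambda_n\to\infty$. It remains to analyze $\mathsf{SP}$.

The sample delays each job by at most $m\Lambda$. We analyze Step 2 as if the sampled jobs were present and unprocessed, which can only increase its cost. Capping the predictions at $\Lambda$ preserves $y_i\ge x_i$, with equality on $I$.

**The stages are nested.** The function $\hat\Psi(\cdot,r)$ is lower semicontinuous and constant from $\Lambda$ on, so $t_k$ exists. Let $\hat F(s)$ be the fraction of sampled sizes above $s$. For $r'>r$, the difference

$$\hat\Psi(t,r')-\hat\Psi(t,r)=w\int_{t+r}^{t+r'}\hat F+\varepsilon(r'-r)\hat F(t)$$

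is non-increasing in $t$. Any $t<t_k$ is strictly worse than $t_k$ at $r_k$, so it remains strictly worse at $r_{k+1}$. Hence $t_{k+1}\ge t_k$.

After stage $k$, job $i$ has therefore received $x_i$ if $y_i\le t_k+r_k$, and $\min(x_i,t_k)$ otherwise. All jobs are finished after the last stage.

**One stage.** Let $n\tau_k$ be the work done and $na_k$ the number of unfinished jobs after stage $k$, with $(\tau_0,a_0)=(0,1)$. Write $(t,r)=(t_k,r_k)$, so that $r\le2\Lambda$.

A job of $I$ contributes $\min(x_i,t+r)$ to $n(\tau_k+ra_k)$. Any other job contributes at most $\varphi_r(x_i,t)$, because $y_i\le t+r$ implies $x_i\le t+r$. The difference between these two expressions is

$$\varphi_r(x,t)-\min(x,t+r)=\int_t^{t+r}(\mathbf 1_{x>t}-\mathbf 1_{x>s})\,ds\ge0.$$

Let $\zeta=\sup_s|\hat F(s)-N(s)/n|$, and define $\zeta'$ in the same way with $I$ in place of the sample. Since $B\ge wn$, the last display gives $\tau_k+ra_k\le\Psi(t,r)+4\Lambda\zeta'$. We also have $|\hat\Psi-\Psi|\le3\Lambda\zeta$ whenever $r\le2\Lambda$. With $\Psi^*(r)=\inf_t\Psi(t,r)$, this yields

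$$\tau_k+r_ka_k\le\Psi^*(r_k)+6\Lambda\zeta+4\Lambda\zeta'.$$

Set $\beta=6\Lambda\zeta+4\Lambda\zeta'+1/n$. The function $\Psi^*$ is non-negative and non-decreasing, and $r_k-r_{k-1}=1/n$. Thus both $(\tau_{k-1},a_{k-1})$ and $(\tau_k,a_k)$ satisfy

$$\tau+r_ka\le\Psi^*(r_k)+\beta,\tag{7}$$

and so does every point of the segment joining them.

**A reference curve.** Let $M$ attain $L(w)$, and set $\lambda=w/M+\varepsilon$. Define $Q(u)=x_{\lfloor un\rfloor+1}$ for $0\le u<1$, and $Q(u)=0$ for $u\ge1$.

For $q>0$, write $\Psi(Q(q),r)$ as an integral over $u$. Bound $\min(Q(u),Q(q)+r)$ by $Q(q)+r$ for $u<q/M$, and by $Q(u)$ otherwise. Bound $\varphi_r(Q(u),Q(q))$ by $Q(q)+r$ for $u<q$, and by $Q(u)$ otherwise. For every $r$, this gives

$$\Psi^*(r)\le\tau^\circ(q)+r\lambda q,\qquad\text{where }\ \tau^\circ(q)=w\int_{q/M}^\infty Q+\varepsilon\int_q^\infty Q+\lambda qQ(q).$$

Choose $q=a/\lambda$ and substitute into (7). The terms in $r_k$ cancel. Hence every point with $a>0$ on the polygonal line through the points $(\tau_k,a_k)$ satisfies $\tau\le\tau^\circ(a/\lambda)+\beta$. Integrating over $a$,

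$$\sum_k(a_{k-1}-a_k)\frac{\tau_{k-1}+\tau_k}2\le\lambda\int_0^\infty\tau^\circ(q)\,dq+\beta=\lambda(wM+\varepsilon+\lambda)\int_0^1uQ(u)\,du+\beta.$$

Here $\lambda(wM+\varepsilon+\lambda)=\Phi(w,M)=L(w)$, and $n^2\int_0^1uQ(u)\,du=\mathsf{OPT}-\frac12\sum_jx_j$.

**Total cost.** Each stage uses a uniformly random order. A job $j$ finishing in stage $k$ thus has expected completion time at most $n(\tau_{k-1}+\tau_k)/2+x_j/2$, measured from the start of Step 2. Since $L(w)\ge1$,

$$\mathbb E[\mathsf{SP}]\le L(w)\,\mathsf{OPT}+n^2\,\mathbb E[\beta]+nm\Lambda.$$

By Hoeffding (1963), the mean of $m$ draws without replacement from a $\{0,1\}$-valued population deviates from its expectation by more than $s$ with probability at most $2e^{-2ms^2}$. A union bound over the at most $n$ relevant thresholds gives

$$\mathbb E[\zeta]\le\sqrt{\frac{\ln n}{m}}+\frac2n,\qquad\mathbb E[\zeta']\le\sqrt{\frac{\ln n}{B}}+\frac2n.$$

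Dividing by $\mathsf{OPT}\ge n^2/2$ completes the proof. ∎
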